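# Neural Networks with Tethered Receptive Fields and Their VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with $n$ inputs, $W$ parameters, and one hidden layer of $k$ local receptive field neurons has Vapnik-Chervonenkis (VC) dimension $\Omega(W\log k)$ if its centers can be placed anywhere. Schmitt (2002) asked whether this remains true when the centers cannot move freely. We study networks in which every center has to stay within distance $\varepsilon$ of its own site. For random sites in the unit cube we show that, with high probability and for all $0<\varepsilon\le1$, the VC dimension is

$$\Theta\bigl(k\log k+W\log(\min(n,k)+\varepsilon k)\bigr).$$

For $\varepsilon=0$ it is $\Theta(k\log k)$. The result holds in every dimension $n\ge2$ for discrete center-surround and radial basis function (RBF) neurons, for truncated power kernels, and for threshold and rectified linear units. Thus the answer to the question is negative in general, and the transition occurs at $\varepsilon\approx1/k$. We also show that $\Omega(W\log\min(n,k))$ is a lower bound for local neurons with arbitrary sites and arbitrary $\varepsilon>0$. This bound includes Gaussian RBF networks and gives a positive answer for all networks of polynomial size.

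# 1 Introduction

The receptive fields of a trained network often lie close to where they were put at the start. In the classical procedures for RBF networks the centers are selected first and then kept (Broomhead and Lowe, 1988; Moody and Darken, 1989). Wide networks of non-local neurons can likewise be trained in a regime where the hidden weights hardly leave their random initial values (Chizat et al., 2019). One would like to know how much of the capacity of an architecture is available under such conditions.

The known superlinear bounds on the VC dimension give no information on this. The bounds of Sakurai (1993) and Maass (1994) for threshold networks, of Schmitt (2002) for local receptive field networks, of Bartlett et al. (2019) for piecewise linear networks, and of Csikós et al. (2019) for unions of halfspaces all let the hidden nodes go wherever a dichotomy requires. Schmitt (2002) interprets the factor $\log k$ as a result of cooperation among the neurons. In his conclusions he leaves open whether it persists when the centers are constrained.

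Earlier work on constrained parameters leads to linear bounds. If all hidden parameters are fixed, the network computes a vector space of functions (Holden and Rayner, 1995). Lower bounds near a single parameter vector are obtained by Erlich et al. (1997) and Grigsby and Lindsey (2024) from the rank of a Jacobian, which cannot exceed $W$.

In this article every hidden node has a *site* $p_i$, and its center must satisfy $\|c_i-p_i\|_\infty\le\varepsilon$. All other parameters are free. For random sites we determine the VC dimension up to constant factors, simultaneously in $n$, $k$, and $\varepsilon$. The formula in the abstract has three consequences.

- With frozen centers the VC dimension is already superlinear in the number of adjustable parameters, even in the plane.
- An arbitrarily small freedom of movement raises it to at least order $W\log\min(n,k)$. Enlarging $\varepsilon$ up to $1/k$ gains only a constant factor more. For $k=2^{n/2}$ this gives $W\log\log k$ in place of $W\log k$.
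- The full order $W\log k$ is reached at $\varepsilon=k^{-1+\eta}$, for any fixed $\eta>0$. For small $\eta$ this is far below the typical distance between neighboring sites.

The lower bounds show what the logarithm measures. Its argument is the number of neurons whose boundaries can be brought through a common point while each neuron serves about $n$ such points. Rounding the coordinates of the centers brings $\varepsilon k$ neurons together, and linear algebra alone brings about $n$ together. The upper bound shows that nothing better is possible, although the inputs may be chosen with full knowledge of the sites.

Our answer is not complete for Gaussian and difference-of-Gaussians neurons. For these we prove the lower bound $\Omega(W\log\min(n,k))$, but we do not improve the upper bound $O(W^2k^2)$ of Karpinski and Macintyre (1997).

Section 2 contains the definitions and the results we take from the literature. In Section 3 we derive the lower bound for arbitrary sites, and in Section 4 two further lower bounds for random sites. The upper bound is established in Section 5. Section 6 combines the bounds, and Section 7 discusses open questions.

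# 2 Definitions

## 2.1 Networks of Tethered Neurons

Fix $\lambda\in\{0,1\}$. For a *center* $c\in\mathbb R^n$ and $\beta\in\mathbb R$ let

$$\ell_{c,\beta}(x)=2c\cdot x-\lambda\|x\|^2-\beta .$$

If $\lambda=1$, this equals $\rho^2-\|x-c\|^2$ with $\rho^2=\|c\|^2-\beta$, and we require $\rho^2>0$. Write $[t]_+^d=\max(t,0)^d$ for $d\ge1$. Let $[t]_+^0$ be $1$ if $t\geq0$ and $0$ otherwise.

A *spline neuron of order $d$* computes $[\ell_{c,\beta}(x)]_+^d$. For $\lambda=1$ its receptive field is local. Order $0$ is then the binary RBF neuron, and orders $1$ and $2$ are the Epanechnikov and biweight kernels. For $\lambda=0$, order $0$ is the threshold unit and order $1$ the rectified linear unit.

A *center-surround receptive field (CSRF) neuron* has a center $c$ and radii $0<\rho'<\rho$. It outputs $1$ if $\rho'\le\|x-c\|\le\rho$, and $0$ if $\|x-c\|>\rho$. On the inner ball the *binary* variant outputs $0$ and the *ternary* variant $-1$. For these neurons we put $\lambda=1$ and $d=0$. On a finite set not containing $c$, a CSRF neuron with small $\rho'$ agrees with a binary RBF neuron. No center in our constructions is a sample point, so the lower bounds for binary RBF neurons carry over.

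A *Gaussian RBF neuron* computes $\exp(-\|x-c\|^2/\sigma^2)$. A *difference-of-Gaussians (DOG) neuron* computes a weighted difference of two of these with a common center. Here also we put $\lambda=1$.

A network computes $w_0+w_1h_1+\dots+w_kh_k$, where the $h_i$ are neurons of one type. It has $W=\Theta(nk)$ parameters.

## 2.2 Vapnik-Chervonenkis Dimension

A class of real-valued functions *shatters* a finite set $X$ if every subset of $X$ has the form $\{x\in X:f(x)\ge0\}$ for some $f$ in the class. The VC dimension is the largest size of a shattered set.

**Definition 1.** *For sites $P=(p_1,\dots,p_k)$ in $\mathbb R^n$ and $0\le\varepsilon\le1$, let $V(P,\varepsilon)$ be the VC dimension of the class of networks with $\|c_i-p_i\|_\infty\le\varepsilon$ for all $i$. The sites are* random *if they are independent and uniform in $[0,1]^n$.*

## 2.3 Further Concepts and Notation

Logarithms are to base 2, and $e_1,\dots,e_n$ are the unit vectors. Implied constants, and the meaning of "sufficiently large", depend on $d$ only. We use three known results.

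**Fact A** (Warren, 1968; Pollack and Roy, 1993). There is a constant $C$ such that $M$ real polynomials of degree at most $\Delta\geq1$ in $N$ variables take at most $(C\Delta(1+M/N))^N$ sign vectors in $\{-,0,+\}^M$.

**Fact B** (Haussler, 1995). For any probability measure and $0<\delta\le1$, a class of VC dimension $v$ contains at most $e(v+1)(2e/\delta)^v$ sets whose pairwise symmetric differences have measure at least $\delta$.

**Fact C** (Csikós et al., 2019). For $n'\ge4$ and $g\ge2$, the unions of $g$ halfspaces in $\mathbb R^{n'}$ have VC dimension $\Omega(n'g\log g)$.

Applying $\log x\le x$ to $x=(\log k)/n$ gives the inequality

$$n\log\log k\;\le\; n\log n+\log k. \tag{1}$$

# 3 A Superlinear Lower Bound for Arbitrary Sites

**Theorem 1.** *There is a constant $n_0\geq 3$ such that for all $n,k\ge n_0$, all $\varepsilon>0$, and every neuron type of Section 2.1,*

$$V(P,\varepsilon)=\Omega(nk\log\min(n,k)).$$

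*If $\lambda=1$ the sites are arbitrary. If $\lambda=0$ they are assumed to have positive coordinates.*

*Proof.* The idea is that any $n/2$ sites become indistinguishable on a suitable subspace of dimension $n/2$. There the constraint can be removed by scaling. Different groups of neurons are then joined in a decision list in the sense of Rivest (1987).

Let $g=\min(k,\lfloor n/2\rfloor)$. By Fact C there is a set $A\subseteq\mathbb R^{n-g}$ of size $\Omega(ng\log g)$ in which every subset is cut out by a union of $g-1$ halfspaces. Fix one such union for every subset. Write the finitely many halfspaces as $\{u:2z\cdot u>\alpha\}$, with no point of $A$ on a boundary.

Scale each pair $(z,\alpha)$ so that $\|z\|\le\varepsilon$. If $\lambda=0$, also make $\|z\|$ smaller than every coordinate of every site. Next shrink $A$ and all $\alpha$ by a common factor. This achieves that $A$ lies in the unit ball, that $|\alpha|\le1$, and that $2z\cdot u-\lambda\|u\|^2-\alpha$ has the sign of $2z\cdot u-\alpha$ on $A$.

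Form $\lfloor k/g\rfloor$ groups of $g$ neurons and treat them in turn. For group $\tau$ let $y_\tau=-\xi_\tau(1,\dots,1)$. Choose $\xi_\tau$ so large that the unit ball around $y_\tau$ has distance more than $2$ from all permitted centers, and that all functions $\ell$ selected for earlier groups are negative on it. This is possible because these functions are finite in number and, when $\lambda=0$, their centers have positive coordinates.

Identify $\mathbb R^{n-g}$ isometrically with a subspace orthogonal to the $g$ vectors $p_i-\lambda y_\tau$ of the group. For $u,z$ in this subspace,

$$\ell_{p_i+z,\beta}(y_\tau+u)=\ell_{p_i+z,\beta}(y_\tau)+2z\cdot u-\lambda\|u\|^2 .$$

We can choose $\beta$ so that the first term on the right is $-\alpha$. For $\lambda=1$ the resulting radius is positive. Hence, for any subset of $y_\tau+A$, the first $g-1$ neurons can be given functions $\ell$ such that a point belongs to the subset if and only if one of them is positive there. The last neuron of the group receives a function that is positive on all of $y_\tau+A$.

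Consider a dichotomy of $X=\bigcup_\tau(y_\tau+A)$. List the corresponding functions group by group. Give the sign $-$ to the last function of each group and $+$ to the others. At every $x\in X$, the first function in the list that is not negative belongs to the group of $x$, is positive, and carries the desired sign. By a slight change of the $\beta$'s we may assume that none of the functions vanishes on $X$.

For each $\ell$ in the list and each $\Lambda>0$, there is a positive multiple of a neuron with the same center that exceeds $\Lambda$ on $\{x\in X:\ell(x)>0\}$ and lies in $[0,1/k)$ on the rest of $X$. For spline neurons this is clear. For Gaussian and DOG neurons take $\exp(\ell/\sigma^2)$ with small $\sigma$.

Go through the list backwards. Each time, let $\Lambda$ be $1$ plus the largest sum of absolute values of the later terms at a point of $X$. The signed sum then induces the dichotomy. Finally, $|X|=\Omega(nk\log g)$. $\square$

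This proof does not use the Gaussian construction of Schmitt (2002, Theorem 11). The limit taken there is the intended one only at sample points on or outside the spheres.

**Corollary 2.** *If $n,k\ge n_0$ and $k$ is bounded by a fixed polynomial in $n$, then networks of local neurons satisfy $V(P,\varepsilon)=\Omega(W\log k)$ for all sites and all $\varepsilon>0$. The constant depends on the polynomial.*

# 4 Superlinear Lower Bounds for Random Sites

In this section the neurons are spline or CSRF neurons. We first treat a planar problem in which the slopes of all boundaries are prescribed. Many copies of this problem are then embedded into one network.

## 4.1 Geometric Preliminaries

For an integer $r$ let $R=r^{2d+3}$, and call the intervals $J_j=(j/R,(j+1)/R)$, $0\le j<R$, *windows*.

**Definition 2.** *A* team *is a family of slopes $s_{abl}$, where $0\le a,b<r$ and $0\le l\le d+1$, such that for some $j<R/r$ every $s_{abl}$ lies in $J_{j+aR/r}$.*

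Put $\kappa_l=(-1)^l\binom{d+1}{l}$. For a team and thresholds $t=(t_{abl})$ define

$$F_t(u,v)=\sum_{a,b,l}\kappa_l\,[\,v+s_{abl}u-t_{abl}\,]_+^d .$$

The following lemma rests on unions of thin strips. That $N$-fold unions of very simple sets can have VC dimension of order $N\log N$ is known (Eisenstat, 2009). We need this with prescribed, approximately known directions.

**Lemma 3.** *Let $r$ be sufficiently large. For every team there are $\theta\in\mathbb R$ and a set $A\subseteq\mathbb R^2$ of size $\Omega(r^2\log r)$ that is shattered by the functions $F_t-\theta$. The thresholds can be chosen so that neither $F_t-\theta$ nor any $v+s_{abl}u-t_{abl}$ vanishes on $A$.*

*Proof.* After a shear we have $|s_{abl}-a/r|<1/R$. Let $D=[0,1]\times[-1,1]$ and $\omega=1/(8r^2)$. For $0\le a,b,z<r$ consider the strip

$$S_{abz}=\{(u,v)\in D:\ 0\le v+au/r-b/r-z\omega<\omega\}.$$

It has area $\omega$, and distinct strips with equal $a$ are disjoint. For a matrix $Z=(z_{ab})$ with entries in $\{0,\dots,r-1\}$, let $U_Z$ be the union of the strips $S_{abz_{ab}}$.

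Fix a line $v+au/r=\text{const}$ and some $a'\ne a$. As $u$ runs through $[0,1]$, the value $v+a'u/r$ moves at constant speed through an interval of length $|a-a'|/r$. This interval meets at most $|a-a'|+1$ of the intervals $[b/r,(b+1)/r)$. Each of these contains one interval of length $\omega$ belonging to a strip of $U_Z$ with index $a'$. So these strips cover a fraction at most $2r\omega$ of the line. Summing over $a'$, the strips of $U_Z$ with first index different from $a$ cover at most a quarter of any strip $S_{abz}$.

If $z'_{ab}\ne z_{ab}$, it follows that at least half of $S_{abz'_{ab}}$ lies outside $U_Z$ and outside all other strips of $U_{Z'}$. Thus, if $Z$ and $Z'$ differ in at least $r^2/2$ entries, then $U_{Z'}\setminus U_Z$ has area at least $(r^2/2)(\omega/2)=1/32$. A greedy choice yields a set $\mathcal Z$ of matrices, any two of which differ that much, with

$$|\mathcal Z|\ \ge\ \frac{r^{r^2}}{2^{r^2}r^{r^2/2}}=\Bigl(\frac{\sqrt r}{2}\Bigr)^{r^2}.$$

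Next we approximate $U_Z$. The function $B(x)=\sum_l\kappa_l[x-l\omega/(d+1)]_+^d$ is a B-spline. It is positive on $(0,\omega)$ and vanishes outside $[0,\omega)$. By scaling there is $\theta_0=\Omega(\omega^d)$ such that $B\ge3\theta_0$ on all but one hundredth of $[0,\omega]$.

Let $F_Z$ be $F_t$ with $t_{abl}=b/r+z_{ab}\omega+l\omega/(d+1)$. Let $F_Z^0$ be the same function with slopes exactly $a/r$. Then $F_Z^0$ vanishes on $D\setminus U_Z$, and it is at least $3\theta_0$ on $U_Z$ outside a set of area at most $1/800$.

If $d\ge1$, then $|F_Z-F_Z^0|=O(r^2/R)=O(r^{-2d-1})$ on $D$, which is less than $\theta_0$. If $d=0$, the two functions agree outside a set of area at most $r^2/R=1/r$. Hence, for every $\theta\in[\theta_0,2\theta_0]$, the set $\{F_Z>\theta\}\cap D$ differs from $U_Z$ by area at most $1/128$. For $Z\in\mathcal Z$ these sets therefore differ from one another by area at least $1/64$.

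Choose $\theta$ so that the finitely many level sets $\{F_Z=\theta\}$ have measure zero. Remove them, and all boundary lines, from $D$. Fact B, applied to the uniform distribution on what remains, gives a shattered set of size $\Omega(\log|\mathcal Z|)$. $\square$

## 4.2 Combining Teams

Random sites almost surely have the following properties, which we assume from now on.

1. All their coordinates are irrational.
2. For every site $p$ and distinct rational points $y,y'$, we have $\ell_{p,0}(y)\ne\ell_{p,0}(y')$.
3. For distinct sites $p,p'$ and every rational point $y$, the projections of $p-\lambda y$ and $p'-\lambda y$ to the first two coordinates are linearly independent.

Let $y_1,\dots,y_T$ be distinct rational points. The *jet* of a function $f$ that is smooth near them is the list of the Taylor polynomials of degree $d$ of the functions $f(y_\tau+ue_1+ve_2)$ at $u=v=0$. Such lists form a vector space $\mathcal J$ of dimension $T\binom{d+2}{2}$.

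**Lemma 4.** *Any $\dim\mathcal J+d$ spline neurons, centered at their sites, can be given parameters $\beta$ such that no $\ell$ vanishes at any $y_\tau$ and their jets span $\mathcal J$.*

*Proof.* Fix a site $p$ and order the points by decreasing value of $\ell_{p,0}$. For each $\tau$ there is an open interval of $\beta$ for which the neuron equals $(\ell_{p,0}-\beta)^d$ near the first $\tau$ points and $0$ near the others. These powers span all polynomials of degree at most $d$ in $\ell_{p,0}$. Taking differences for consecutive $\tau$, we see that the jets available at $p$ span those that equal

$$(\ell_{p,0}-\ell_{p,0}(y_\tau))^j,\qquad 0\le j\le d,$$

at one point $y_\tau$ and vanish at the others.

The lowest-order term of this expression is the $j$-th power of a linear form in $(u,v)$. By property 3, the forms belonging to different sites are pairwise independent. The $j$-th powers of $d+1$ such forms span all homogeneous polynomials of degree $j$. So the jets available at any $d+1$ sites together span $\mathcal J$.

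Now select neurons one at a time. As long as the selected jets do not span $\mathcal J$, at least $d+1$ sites are unused, and one of them enlarges the span. $\square$

Let $h=\lfloor k/(2d+4)\rfloor$. We designate $d+2$ disjoint *classes* of $h$ neurons, numbered $l=0,\dots,d+1$, and call their members *working neurons*. At least $k/2$ *spare* neurons remain. In a team of working neurons, the slope $s_{abl}$ is always supplied by a neuron of class $l$, and the members are distinct. A neuron may belong to several teams.

**Lemma 5.** *Let $r$ be sufficiently large. Suppose there are $T$ teams with distinct rational locations $y_\tau$, where $T\binom{d+2}{2}+d\le k/2$. Each neuron $i$ in a team has a slope $s_i$ and a number $\pi_i>0$. Assume that for arbitrary reals $t_{i\tau}$ and all small $\delta>0$, the working neurons can be given permitted functions $\ell_i$, with parameters converging as $\delta\to0$, such that:*

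*(i) if $i$ belongs to team $\tau$, then*

$$\ell_i\bigl(y_\tau+\delta(ue_1+ve_2)\bigr)=2\delta\pi_i\,(v+s_iu-t_{i\tau})-\lambda\delta^2(u^2+v^2);$$

*(ii) otherwise, $\ell_i(y_\tau)$ has a non-zero limit.*

*Then the VC dimension is $\Omega(Tr^2\log r)$.*

*Proof.* Take $A_\tau$ and $\theta_\tau$ from Lemma 3. The sample consists of the points $y_\tau+\delta(ue_1+ve_2)$ with $(u,v)\in A_\tau$. Given a dichotomy, choose the thresholds of each team according to Lemma 3. A team member $i$ of class $l$ gets the output weight $\kappa_l\pi_i^{-d}$. All other working neurons get weight $0$, and $w_0=0$.

By (i), team $\tau$ contributes $(2\delta)^d(F_t(u,v)+O(\delta))$ at its own sample points. For $d=0$ this uses the last assertion of Lemma 3.

By (ii), the remaining working neurons add up, in a fixed neighborhood of $y_\tau$, to a polynomial with bounded coefficients. Using Lemma 4, choose the output weights of the spare neurons so that, for every $\tau$, the sum of this polynomial and the spare neurons has the constant Taylor polynomial $-(2\delta)^d\theta_\tau$. These weights stay bounded as $\delta\to0$. Hence the Taylor remainder at the sample points is $O(\delta^{d+1})$.

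The network output is therefore $(2\delta)^d(F_t(u,v)-\theta_\tau+O(\delta))$, which has the desired sign for small $\delta$. One value of $\delta$ serves for all the finitely many dichotomies. $\square$

## 4.3 Networks with Frozen Centers

The *slope* of site $p_i$ is $p_{i1}/p_{i2}$. For a random site it falls into a given window with probability $1/(2R)$. Suppose a set of working neurons has at least $\mu/2$ members in every combination of window and class, where $\mu\ge2r$. Then we can form from it

$$\frac Rr\Bigl\lfloor\frac{\mu}{2r}\Bigr\rfloor=\Theta\Bigl(\frac{R\mu}{r^2}\Bigr) \tag{2}$$

disjoint teams.

**Theorem 6.** *Let $n\ge2$ and let $k$ be sufficiently large. With probability at least $1-k^{-2}$, random sites satisfy $V(P,0)=\Omega(k\log k)$.*

*Proof.* Let $r=\lfloor k^{1/(2d+5)}\rfloor$. The expected number of neurons in a given window and class is $\mu=h/(2R)=\Omega(r^2)$. By the Chernoff bound, the number falls below $\mu/2$ with probability at most $e^{-\mu/8}$. So with the stated probability, (2) provides $T=\Theta(k/r^2)$ disjoint teams.

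Choose distinct rational points $y_\tau$ near the origin. For $i$ in team $\tau$ put

$$\pi_i=p_{i2}-\lambda y_{\tau2},\qquad s_i=(p_{i1}-\lambda y_{\tau1})/\pi_i .$$

If the points are near enough, then $\pi_i>0$ and $s_i$ lies in the same window as the slope of $p_i$. Let $c_i=p_i$ and $\beta_i=\ell_{p_i,0}(y_\tau)+2\delta\pi_it_{i\tau}$. This gives (i), and (ii) follows from property 2. Working neurons outside all teams get any $\beta_i$ that satisfies (ii). Lemma 5 yields the bound $\Omega(k\log r)$. $\square$

## 4.4 Networks with Movable Centers

With movable centers, each neuron can serve one team on every coordinate axis. Using the coordinates to multiply the work of a neuron is in the spirit of Sakurai (1993), Maass (1994), and Schmitt (2002). Here it is achieved by rounding the sites.

**Theorem 7.** *Let $n\ge3$ and let $k$ be sufficiently large. With probability at least $1-k^{-2}$, random sites satisfy*

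$$V(P,\varepsilon)=\Omega(nk\log(\varepsilon k))$$

*for all $\varepsilon\le1$ with $\varepsilon k\ge2(2n\log k)^{2d+5}$.*

*Proof.* Let $q=\lceil1/\varepsilon\rceil$ and $r=\lfloor(k/q)^{1/(2d+5)}\rfloor$. Then $r\ge n\log k$ and $\log r=\Omega(\log(\varepsilon k))$. Divide $[0,1]$ into $q$ equal *cells*.

Fix a coordinate $j\ge3$, a cell, a window, and a class. Count the neurons of this class that have $p_{ij}$ in the cell and their slope in the window. The count is binomial with mean $\mu=h/(2qR)=\Omega(r^2)=\Omega(\log^2k)$. Over all values of $q$ there are $O(k^3)$ such counts. By the Chernoff bound, with the stated probability each of them is at least half its mean.

Apply (2) to every coordinate $j\geq3$ and every cell. This gives $T=\Theta(nk/r^2)$ teams, and every neuron belongs to at most one team per coordinate. Since $r\ge n\log k$, there are enough spare neurons for Lemma 5.

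Give the teams distinct rational numbers $\gamma_\tau$ from the interiors of their cells. For a team $\tau$ of coordinate $j$ define

$$y_\tau=2\gamma_\tau e_j\ \text{ if }\lambda=1,\qquad y_\tau=e_j/\gamma_\tau\ \text{ if }\lambda=0 .$$

All working neurons get $\beta=2(1-\lambda)$. In both cases,

$$\ell_{c,\beta}\bigl(y_\tau+\delta(ue_1+ve_2)\bigr)=2\|y_\tau\|(c_j-\gamma_\tau)+2\delta(c_1u+c_2v)-\lambda\delta^2(u^2+v^2).$$

Let $\pi_i=p_{i2}$ and $s_i=p_{i1}/p_{i2}$. If neuron $i$ belongs to team $\tau$ of coordinate $j$, set

$$c_{ij}=\gamma_\tau-\delta\pi_it_{i\tau}/\|y_\tau\| .$$

All other coordinates of $c_i$ equal those of $p_i$. Since $|\gamma_\tau-p_{ij}|<1/q\le\varepsilon$, these centers are permitted for small $\delta$.

Condition (i) holds by construction. If $i$ does not belong to team $\tau$ of coordinate $j$, then $c_{ij}$ tends either to a different $\gamma_{\tau'}$ or to the irrational number $p_{ij}$. This gives (ii), and Lemma 5 completes the proof. $\square$

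# 5 Upper Bounds for Random Sites

The usual counting argument allows each neuron all dichotomies that balls or halfspaces induce on the sample. We show that tethered neurons induce far fewer, on geometric average. For a fixed sample this is a computation of an expectation. The difficulty is that the sample is chosen after the sites, and it has many more coordinates than they have. We therefore prove a uniform statement for small samples only and transfer it to large ones.

## 5.1 Counting Incidences

Let $X\subseteq\mathbb R^n$ be finite and let $Q$ be a closed cube with non-empty interior. Denote by $N(X,Q)$ the number of sets $\{x\in X:\ell_{c,\beta}(x)\ge0\}$ with $c\in Q$ and $\beta\in\mathbb R$.

**Definition 3.** *$K(X,Q)$ is the family of affinely independent sets $A\subseteq X$, including the empty set, on which some $\ell_{c,\beta}$ with $c\in Q$ and $\beta\in\mathbb R$ vanishes.*

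This family is closed under taking subsets, and its members have at most $n+1$ elements.

**Lemma 8.** $N(X,Q)\le|K(X,Q)|$.

*Proof.* Each $x\in X$ defines a hyperplane $\ell_{c,\beta}(x)=0$ in the space of $(c,\beta)$. The normals $(2x,-1)$ are linearly independent exactly when the points are affinely independent. By decreasing $\beta$ slightly and then perturbing $c$, we see that every set counted by $N(X,Q)$ comes from a region into which these hyperplanes cut the interior of $Q\times\mathbb R$.

Within an open convex set, the number of regions is at most the number of subfamilies with independent normals whose intersection meets the set (compare Zaslavsky, 1975). This follows by induction. A new hyperplane $H$ adds as many regions as the earlier ones cut out on $H$. Every independent subfamily within $H$, together with $H$, is a new independent subfamily. $\square$

For an integer $q$, divide $\mathbb R^n$ into grid cubes of side $1/q$. Let $Q_q(p)$ be the union of the cube containing $p$ and its neighbors.

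**Lemma 9.** *Let $k\ge n^2$ be sufficiently large and let $m_0=\lfloor k/(n\log k)\rfloor$. With probability at least $1-k2^{-nk}$, random sites satisfy*

$$\sum_{i=1}^k\log|K(Y,Q_q(p_i))|=O\bigl(k\log k+nk\log(2k/q)\bigr)$$

*for all $1\le q\le k$ and all $Y\subseteq\mathbb R^n$ with $|Y|\le m_0$.*

*Proof.* By monotonicity we may take $|Y|=m_0$. First fix $q$ and $Y$.

If $A$ is affinely independent and has $j+1$ elements, the centers $c$ for which some $\ell_{c,\beta}$ vanishes on $A$ form an affine subspace of codimension $j$. Solve its equations for the $j$ coordinates belonging to a minor of largest absolute value. By Cramer's rule, they become affine functions of the other coordinates, with linear coefficients in $[-1,1]$.

If $Q_q(p)$ meets this subspace, then $p$ is within $2/q$ of it in the maximum norm. So $p$ satisfies each of the $j$ equations up to an error of $2n/q$. For random $p$ this has probability at most $(4n/q)^j$. Therefore

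$$\mathbb E\,|K(Y,Q_q(p))|\ \le\ 1+\sum_{j=0}^n m_0^{\,j+1}(4n/q)^j\ \le\ M:=(k+1)(1+4k/q)^n .$$

By independence and Markov's inequality, $\prod_i|K(Y,Q_q(p_i))|$ exceeds $2^tM^k$ with probability at most $2^{-t}$.

It remains to count the functions $p\mapsto|K(Y,Q_q(p))|$ on the unit cube. Form the coefficient matrix of the following affine functions of $(c,\beta)$: the functions $\ell_{c,\beta}(y)$ for $y\in Y$, the functions $c_j-a/q$ for $1\le j\le n$ and $-1\le a\le q+1$, and the constant $1$. It has $n+2$ columns and at most $k^3$ rows.

Whether $A\in K(Y,Q_q(p))$ depends on a rank and on the feasibility of a linear system made of these rows. By Farkas' lemma, feasibility is decided by the signs of the minimal linear dependencies among the rows. By Cramer's rule, these signs are determined by the signs of the minors.

There are $k^{O(n)}$ minors. They are polynomials of degree $O(n)$ in the $nm_0$ coordinates of $Y$. By Fact A, the number of different functions is at most $2^{O(n^2m_0\log k)}=2^{O(nk)}$. Taking for $t$ a large multiple of $nk$, a union bound over these functions and over $q$ proves the lemma. $\square$

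## 5.2 Passing to a Subsample

Counting configurations through a random subsample goes back to Clarkson and Shor (1989). A bound on the expected count is not enough here, because one subsample has to serve many neurons at once. We need a bound that holds with constant probability. It is obtained by passing to a well-spread subfamily, a device familiar from work on sunflowers (see Alweiss et al., 2021).

**Lemma 10.** *Let $K$ be a non-empty family of subsets of $X$, each of size at most $n+1$, that is closed under taking subsets. Let $Y$ contain each point of $X$ independently with probability $\alpha\in(0,1]$. Then with probability at least $1/2$, the number of members of $K$ contained in $Y$ is at least*

$$|K|\left(\frac{\alpha^2}{64(n+1)}\right)^{n+1}.$$

*Proof.* Let $K'$ consist of the members of the most frequent size, so $|K'|\ge|K|/(n+2)$. Put $\zeta=16(n+1)/\alpha$. Choose a set $B$ that maximizes $\zeta^{|B|}\,|\{A\in K':A\supseteq B\}|$, and let

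$$L=\{A\setminus B: A\in K',\ A\supseteq B\}\subseteq K .$$

Comparison with $B=\emptyset$ gives $|L|\ge|K'|\zeta^{-(n+1)}$. By maximality, every set $C$ lies in at most $|L|\zeta^{-|C|}$ members of $L$.

The members of $L$ have a common size $j\le n+1$. Let $Z$ count those contained in $Y$, so that $\mathbb EZ=\alpha^j|L|$. Then

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\frac1{|L|^2}\sum_{A,A'\in L}\alpha^{-|A\cap A'|}\le\frac1{|L|}\sum_{A\in L}\sum_{C\subseteq A}(\alpha\zeta)^{-|C|}\le e^{1/16}<\frac98 .$$

By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/2$. The claim follows since $2(n+2)\le4^{n+1}$. $\square$

## 5.3 Networks of Spline and CSRF Neurons

**Theorem 11.** *Consider networks of spline or CSRF neurons with $n\ge2$ and $k$ sufficiently large. For all sites, $V(P,0)=O(k\log k)$. With probability at least $1-k2^{-nk}$, random sites satisfy*

$$V(P,\varepsilon)=O\bigl(k\log k+nk\log(\min(n,k)+\varepsilon k)\bigr)\qquad\text{for all }0<\varepsilon\le1 .$$

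*Proof.* Let $X$ be shattered and $m=|X|$. We begin as in Bartlett et al. (1998). For each spline neuron fix the set of points of $X$ where $\ell\ge0$. For each CSRF neuron fix the two sets cut out by its balls. The output at every point of $X$ is then a polynomial of degree at most $d+1$ in the parameters, and Fact A applies.

If $\varepsilon=0$, there are at most $m+1$ choices for each set, and the polynomials have at most $2k+1$ variables. So $m=O(k\log m)$, which gives $m=O(k\log k)$.

Now let $\varepsilon>0$ and assume $m\ge nk$. Put $q=\min(k,\lfloor1/\varepsilon\rfloor)$. The cube $Q_q(p_i)$ contains all permitted centers of neuron $i$, and $k/q\le2(1+\varepsilon k)$. Writing $K_i=K(X,Q_q(p_i))$, Lemma 8 and Fact A yield

$$m\le2\sum_{i=1}^k\log|K_i|+O\Bigl(nk\log\frac{2m}{nk}\Bigr). \tag{3}$$

The trivial estimate $|K_i|\le(em/(n+1))^{n+1}$ turns (3) into

$$m=O(nk\log k). \tag{4}$$

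This is the claim if $k<n^2$.

Suppose that $k\ge n^2$ and that the conclusion of Lemma 9 holds. Sample $Y$ from $X$ with $\alpha=m_0/(4m)$. By (4), $1/\alpha=O(n^2\log^2k)$. By Markov's inequality, $|Y|\le m_0$ with probability at least $3/4$. Together with Lemma 10, for each $i$ we have with probability at least $1/4$ both $|Y|\le m_0$ and

$$\log|K(Y,Q_q(p_i))|\ge\log|K_i|-O(n\log(n\log k)).$$

The left-hand side is never negative. Multiply it by the indicator of $|Y|\le m_0$, take expectations, and sum over $i$. Lemma 9 then gives

$$\sum_i\log|K_i|=O\bigl(k\log k+nk\log(2k/q)+nk\log(n\log k)\bigr).$$

Inserting this and (4) into (3), we obtain

$$m=O\bigl(k\log k+nk\log(n+\varepsilon k)+nk\log\log k\bigr).$$

By (1), the last term is absorbed by the other two. $\square$

# 6 Tight Bounds

**Theorem 12.** *Consider networks of binary or ternary CSRF neurons, or of local or non-local spline neurons of fixed order. Let $n\ge2$, let $k$ be sufficiently large, and let the sites be random. With probability at least $1-1/k$, we have $V(P,0)=\Theta(k\log k)$ and*

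$$V(P,\varepsilon)=\Theta\bigl(k\log k+W\log(\min(n,k)+\varepsilon k)\bigr)\qquad\text{for all }0<\varepsilon\le1 .$$

*Proof.* With this probability the conclusions of Theorems 6, 7, and 11 all hold. Theorem 11 gives the upper bounds. Theorem 6 gives the lower bound $\Omega(k\log k)$ for every $\varepsilon$, and this suffices if $n<n_0$.

Let $n\ge n_0$. If $\varepsilon k\ge2(2n\log k)^{2d+5}$, the second term is supplied by Theorem 7. Otherwise, $\log(\min(n,k)+\varepsilon k)$ is $O(\log k)$ when $k\le n$, and $O(\log n+\log\log k)$ when $k>n$. By (1), the claimed bound is then $O(k\log k+nk\log\min(n,k))$, so it follows from Theorems 1 and 6. $\square$

In the range $k\le2^{n/2}$ considered by Schmitt (2002), the term $k\log k$ is $O(W)$ and can be dropped.

**Corollary 13.** *In the situation of Theorem 12, let $k=\lfloor2^{n/2}\rfloor$. Then $V(P,\varepsilon)=\Theta(W\log\log k)$ for $0<\varepsilon\le1/k$. For each fixed $\eta>0$, we have $V(P,\varepsilon)=\Theta(W\log k)$ for $\varepsilon\ge k^{-1+\eta}$, with constants depending on $\eta$.*

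# 7 Conclusions

We have determined how far the hidden nodes of a randomly initialized network must be allowed to move before it attains its full VC dimension. When the network size is polynomial in the input dimension, any positive distance is enough. For larger networks the logarithmic factor stays at order $\log n$ until the distance reaches $1/k$, and then follows $\log(n+\varepsilon k)$. The radii and output weights contribute a separate term $k\log k$, which needs no movement of the centers. The same formula holds for local and non-local spline neurons.

By the standard relation between VC dimension and sample complexity (Anthony and Bartlett, 1999), Theorem 12 also gives the order of the number of examples needed for agnostic learning near a random initialization. No margin is assumed, and the input distribution may depend on the initialization.

Some assumption on the sites is necessary for the upper bound. If all sites coincide, a change of scale removes the constraint for every $\varepsilon>0$. It would be interesting to have a deterministic property of the sites that determines the VC dimension.

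The main case left open is that of Gaussian RBF and DOG networks with superpolynomially many nodes. Section 4 uses the fact that a spline neuron is a polynomial away from a single surface, and so does Section 5. We do not know whether Gaussian networks have their transition at $1/k$ as well, or whether their centers need more room.
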